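# Stochastic differential equations driven by general Gaussian noise: Uniqueness for Hölder drifts under Berman's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $dX_t=b(t,X_t)dt+\varepsilon\,dG_t$ in $\mathbb R^d$. The noise $G$ is Gaussian, its increments have variance at most $C|t-s|^{2\beta}$, and it satisfies a weak form of Berman's local nondeterminism with index $\beta\in(0,1)$. The increments need not be stationary, and any initial segment of $G$ may determine the whole path. For bounded drifts that are $\alpha$-Hölder in space, with $\alpha>\max\{0,1-1/(2\beta)\}$, we prove path-by-path uniqueness and construct a flow of diffeomorphisms. This covers every general Gaussian noise in the sense of Chen and Zhou. For $\beta>1/2$, a planar example with time-dependent drift shows that two-sided bounds on single increments do not suffice for any $\alpha<1$. For autonomous drifts we also prove almost sure convergence of the Euler scheme.

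**Keywords:** general Gaussian noise, regularization by noise, local nondeterminism, Euler scheme.

**2020 Mathematics Subject Classification:** 60H50, 60G15, 60H10.

## 1 Introduction

Araya, Torres and Rubilar [1] estimate the trend of the equation $dX_t=b(X_t)dt+\varepsilon\,dG_t$, where $G$ is a general Gaussian noise in the sense of Chen and Zhou [9]. The mixed derivative of its covariance is that of a fractional Brownian motion (fBm) of index $\beta>1/2$, up to a remainder bounded by $C(ts)^{\beta-1}$. Their drift is Lipschitz, so the model is well posed whatever the noise. For fBm much less is needed: uniqueness holds for $\alpha$-Hölder drifts when $\alpha>1-1/(2\beta)$ [17], even path by path [8] in the sense of Davie [10]. We ask whether a bound on the size of the remainder is enough to preserve this effect.

The known proofs use the randomness that the noise has not yet revealed, through Girsanov's theorem or stochastic sewing [16]. The closest result is that of Galeati and Gerencsér [12, Remark 1.9], which requires $\operatorname{Cov}(G_t\mid\mathcal F_s)\asymp|t-s|^{2\beta}I_d$. Local nondeterminism is also assumed in [6, 7]. Arguments based only on the regularity of the averaged drift lose half a derivative [8, 13]. For a Chen–Zhou noise, however, the conditional variance can vanish for every $s>0$ (Remark 2.2).

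We show that the answer is nevertheless yes. An upper bound on the increments, together with a lower bound on finitely many increments at a time, gives uniqueness for bounded $\alpha$-Hölder drifts whenever $\alpha>\max\{0,1-1/(2\beta)\}$ (Theorem 3.2). When $\beta>1/2$, $d\ge2$ and the drift may depend on time, this exponent is optimal up to the endpoint for each such noise, by a result of Hess-Childs and Rowan [14]. In the same setting we show that a lower bound on one increment at a time is not enough (Theorem 3.4). We do not treat the distributional drifts that fBm allows when $\beta<1/2$.

The proof uses no filtration in time. To estimate one spatial frequency of the flow, we resample a fraction of the noise whose size is a large multiple of the corresponding wavelength. The flow responds almost linearly to this perturbation, and the linear response averages out. The averaging is proved by Berman's moment method [4]. The pathwise estimates are those of nonlinear Young integration [8], and the passage from a regular flow to uniqueness follows an idea used in [19].

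Section 2 contains the hypotheses and the auxiliary estimates. Section 3 proves the uniqueness theorem and gives the counterexample. Section 4 treats the Euler scheme and the discrete estimator of [1].

## 2 Preliminaries

### 2.1 General Gaussian noise

Let $G=(G_t)_{t\in[0,T]}$ be a continuous centered Gaussian process in $\mathbb R^d$ with $G_0=0$, and let $\beta\in(0,1)$. We assume the following.

**(G1)** $E|G_t-G_s|^2\le C|t-s|^{2\beta}$ for all $s,t$.

**(G2)** For every $n$ there is $c_n>0$ with the following property. For each $\delta>0$ there is $\theta>0$ such that
$$\operatorname{Var}\Big(\sum_{i=1}^n v_i\cdot(G_{t_i}-G_{t_{i-1}})\Big)\ge c_n\sum_{i=1}^n|v_i|^2(t_i-t_{i-1})^{2\beta}\tag{2.1}$$
for all $v_i\in\mathbb R^d$ and all $0<t_0<\dots<t_n\le T$ satisfying $t_n-t_0\le\theta t_0$ and $\min_i(t_i-t_{i-1})\ge\delta(t_n-t_0)$.

Berman's local nondeterminism with index $\beta$ requires (2.1) whenever $t_n-t_0$ is small, so it implies (G2). The constants $c_n$ may decay arbitrarily fast. For fBm, (2.1) holds for all configurations [4, 18].

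The hypothesis of [1, 9] concerns $d=1$ and $\beta>1/2$. We read it in the integrated form in which it is used there [1, Proposition 2.3].

**(H)** The covariance measure of $G$ has density $C_\beta|t-s|^{2\beta-2}+\Psi(t,s)$, where $C_\beta>0$ and $|\Psi(t,s)|\le C^*_\beta(ts)^{\beta-1}$.

Call an interval $[s,s+\ell]$ *$\theta$-admissible* if $0<\ell\le\theta s$. If $s>0$ and $[s,t]$ is not $\theta$-admissible, the points $t(1+\theta)^{-k}$ cut it into admissible intervals $I_k$ with
$$\sum_k|I_k|^a\le C_{a,\theta}(t-s)^a\qquad(a>0).\tag{2.2}$$

**Lemma 2.1.** *Suppose that the components of $G$ are independent, and that for each of them $E(G^i_t-G^i_s)^2/(t-s)^{2\beta}$ tends to a positive constant, uniformly as $(t-s)/s\downarrow0$. Then (G1) and (G2) hold. This applies when the components are independent and satisfy (H).*

*Proof.* We may take $d=1$. Condition (G1) follows from (2.2), Minkowski's inequality and continuity at $0$. By polarization, the covariances of the increments in (2.1) differ from those of a multiple of fBm by $o((t_n-t_0)^{2\beta})$ as $\theta\to0$. For fixed $\delta$ and small $\theta$, we obtain (2.1) with half of the constant for that multiple of fBm. Finally, (H) gives
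$$E(G_t-G_s)^2=\frac{C_\beta}{\beta(2\beta-1)}(t-s)^{2\beta}+O\big(s^{2\beta-2}(t-s)^2\big).\qquad\square$$

**Remark 2.2.** Hypothesis (H) allows a completely predictable noise. Let $B$ be an fBm of index $\beta>1/2$ on $[0,1]$. Let $(q_n)$ list every rational of $[0,1]$ infinitely often, put $N_n=2^{n^2}$, and set
$$G_t=B_t+\int_0^t\sum_{n\ge1}2^{-n}B_{q_n}\cos(N_nr)\,dr .$$
Since $\partial_tE[B_tB_q]$ is bounded, so is $\Psi$, and (H) holds on $[0,1]$. For $f\in C_c^\infty(0,s)$ with $\int f=1$, we have in $L^2(\Omega)$
$$2^{n+1}\int f(t)\cos(N_nt)\,dG_t-B_{q_n}=O\big(2^nN_n^{1/2-\beta}\big)\to0 .$$
Hence the restriction of $G$ to any interval $[0,s]$ determines $B$, and therefore all of $G$.

### 2.2 The model

We consider
$$X_t=x+\int_s^tb(r,X_r)\,dr+\varepsilon(G_t-G_s),\qquad s\le t\le T,\tag{2.3}$$
under the following condition.

**(B)** The drift $b$ is measurable, bounded and $\alpha$-Hölder in $x$ uniformly in $t$, where $\max\{0,1-1/(2\beta)\}<\alpha<1$.

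Until the end of Proposition 3.1 we take $T=\varepsilon=1$ and assume that $b$ is *regular*: it vanishes outside a ball, and its spatial derivatives of all orders are bounded. Constants may depend on the ball and on the bounds in (B). They do not depend on the derivatives of $b$, except for the one denoted $C_b$.

Fix $0<\nu<\min\{\alpha,\alpha-1+1/(2\beta)\}$ and put $\gamma=1-\beta(1+\nu-\alpha)$. Then $\max\{1/2,1-\beta\}<\gamma<1$. We can therefore choose $\kappa<\gamma$, $\beta'<\beta$ and an arbitrarily large even integer $p$ such that
$$\kappa+\beta'>1,\qquad \kappa-\tfrac12>\beta-\beta',\qquad(\gamma-\kappa)p>1,\qquad\nu p>d.\tag{2.4}$$

For a path $a$ on $[0,1]$, let $[a]_\kappa$ be its Hölder seminorm and $a_J$ its increment over an interval $J$. Let $\mathcal D_n$ be the set of dyadic intervals of length $2^{-n}$ in $[0,1]$. Dyadic chaining gives, for continuous $a$,
$$[a]_\kappa^p\le C\sum_{n\ge0}\sum_{J\in\mathcal D_n}2^{n\kappa p}|a_J|^p.\tag{2.5}$$

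We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$, $\|\cdot\|_*$ for that of $L^p(\Omega\times\mathbb R^d)$, and $\|\cdot\|$ for that of $W^{1+\nu,p}(\mathbb R^d)$. Let $(\Delta_j)_{j\ge0}$ be Littlewood–Paley blocks. For $j\ge1$, $\Delta_j$ is convolution with $2^{jd}\psi(2^j\cdot)$, where $\psi$ is an even Schwartz function with spectrum in $\{1/2\le|\xi|\le2\}$. We recall [11, 20] that
$$\|f\|^p\asymp\sum_{j\ge0}2^{j(1+\nu)p}\|\Delta_jf\|_p^p,\qquad\|\nabla f\|_{C^{\nu-d/p}}\le C\|f\|.\tag{2.6}$$

Replace $G$ in (2.3) by any continuous path $\omega$, and let $\Phi_{s,t}$ be the resulting flow. For $I=[s,t]$ put
$$u_I(x)=\Phi_{s,t}(x)-x-(\omega_t-\omega_s)=\int_s^tb(r,\Phi_{s,r}(x))\,dr .$$
Gronwall's lemma gives $\|u_I\|\le C_b|I|$, uniformly in $\omega$.

**Lemma 2.3.**

1. $\sum_{j\in\mathbb Z}2^{j\nu p}\int\sup_{|y-x|\le2^{-j}}|\nabla f(y)-\nabla f(x)|^p\,dx\le C\|f\|^p$.
2. *There are $c_0\le1\le C_0$ such that $\|g\|\le c_0$ implies $\|\nabla g\|_\infty\le1/2$ and $\|f\circ(\mathrm{id}+a+g)\|\le C_0\|f\|$ for all $a\in\mathbb R^d$.*
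3. *If $I$ is the union of consecutive intervals $I_1,\dots,I_q$ and $\sum\|u_{I_i}\|\le c_0/C_0$, then $\|u_I\|\le C_0\sum\|u_{I_i}\|$. Consequently, in all cases,*
$$\|u_I\|\wedge1\le C\sum_i(\|u_{I_i}\|\wedge1).\tag{2.7}$$

*Proof.* (1) Take $d/p<\nu'<\nu$ and $\varrho=2^{-j}$. Apply Morrey's inequality for $W^{\nu',p}$ on the ball of radius $\varrho$ around $x$, and integrate in $x$. The $j$-th term is then at most
$$C\varrho^{(\nu'-\nu)p}\iint_{|z-z'|\le2\varrho}\frac{|\nabla f(z)-\nabla f(z')|^p}{|z-z'|^{d+\nu'p}}\,dz\,dz' .$$
Summing over $\varrho$ gives the claim.

(2) By (2.6), the map $\mathrm{id}+a+g$ is uniformly bi-Lipschitz. Use the chain rule, a change of variables and the fact that $W^{\nu,p}$ is an algebra.

(3) If $I=[s,t]$ and $s_i$ is the left endpoint of $I_i$, then $u_I=\sum_iu_{I_i}\circ\Phi_{s,s_i}$. Apply (2) by induction on the number of terms. $\square$

### 2.3 Two auxiliary estimates

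Fix $I=[s,s+\ell]$. For a path $\omega$, put $\Gamma_r(\omega)=\ell^{-\beta}(\omega_{s+\ell r}-\omega_s)$ for $r\in[0,1]$, and write $\Gamma=\Gamma(G)$. By (G1) and Kolmogorov's criterion, every moment of $[\Gamma]_{\beta'}$ is bounded uniformly in $I$. Fix $C_1$ such that $P([\Gamma]_{\beta'}\le C_1)\ge3/4$ for all $I$.

The first estimate is the only place where (G2) is used.

**Lemma 2.4.** *For every $\eta>0$ there are $M>1$ and $\theta>0$ with the following property. Let $I$ be $\theta$-admissible, let $\varphi$ be a deterministic path with $[\varphi]_{\beta'}\le C_1$, and put $w=M2^{-j}(\Gamma-\varphi)$. Let $V_r=\int_0^r\dot V_v\,dv$ be a deterministic field with spectrum in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$, where $\dot V$ is bounded and uniformly Lipschitz in space. If $\|V_J\|_p\le a|J|^\kappa$ for all dyadic $J$, then*
$$\Big\|\int_0^1\dot V_r(\cdot+w_r)\,dr\Big\|_*\le\eta a .$$

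*Proof.* By scaling we may take $j=0$, and we may take $V$ real valued. Put $N=2^k$ and $M=N^\beta$. Choose $n_1>k$, and take $\theta$ from (G2) for $\delta=2^{-n_1}$ and all $n<2p$. The constants below do not depend on $k$ or $n_1$.

The integral is the pointwise limit of $T_n=\sum_{J\in\mathcal D_n}V_J(\cdot+w_{J^-})$, where $J^-$ is the left endpoint of $J$. If $\hat J$ denotes the parent of $J$, then
$$T_n-T_{n-1}=\sum_{J\in\mathcal D_n}\big[V_J(\cdot+w_{J^-})-V_J(\cdot+w_{\hat J^-})\big].$$
By Bernstein's inequality, each bracket has $\|\cdot\|_*$-norm at most $CaM2^{-n(\kappa+\beta')}$.

Call the intervals $[(i-1)/N,i/N)$ *cells*. For $n>k$, split the last sum into $2^{n-k}$ groups $F_1+\dots+F_N$, where $F_i$ involves $w$ only at times in the $i$-th cell. The sum $T_k$ is itself such a group. We claim that, for $k\le n\le n_1$,
$$\|F_1+\dots+F_N\|_*\le CN^{1/2}\max_i\|F_i\|_*.\tag{2.8}$$

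Expand the $p$-th power. For a tuple $(i_1,\dots,i_p)$ put $D=\max_l\min_{l'\ne l}|i_l-i_{l'}|$. Suppose that $D\ge2$ and that the maximum is attained at $l=1$. Let $r_0<\dots<r_q$, with $q<2p$, be the times involved. By translation invariance, $\int\prod_lF_{i_l}\,dx$ depends only on the increments of $\Gamma$ between these times.

The indicator of the cell $i_1$ has at most two nonzero increments along $r_0,\dots,r_q$. They occur across gaps of length at least $D/(2N)$. By (2.1), the increments of $\Gamma$ therefore have the same law as those of
$$\Gamma^0+c(D/N)^\beta\,\zeta\,\mathbf 1_{\text{cell }i_1},$$
where $\zeta$ is a standard Gaussian vector in $\mathbb R^d$ independent of the Gaussian vector $\Gamma^0$.

The variable $\zeta$ translates $F_{i_1}$ by $cD^\beta\zeta$. It leaves the other factors, and all the norms $\|F_{i_l}\|_p$, unchanged. Integrating in $\zeta$ applies the heat semigroup to $F_{i_1}$. On functions with spectrum in the annulus, this operator has $L^p$ norm at most $Ce^{-cD^{2\beta}}$ [3, Lemma 2.4]. Hölder's inequality gives
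$$\Big|E\int\prod_lF_{i_l}\,dx\Big|\le Ce^{-cD^{2\beta}}\max_i\|F_i\|_*^p ,$$
and this bound is trivial for $D\le1$.

Every index lies within distance $D$ of another one, so the indices form at most $p/2$ clusters. There are thus at most $CN^{p/2}(D+1)^p$ tuples with a given $D$. Summing over $D$ proves (2.8).

For $n>n_1$ we use the triangle inequality, which costs an extra factor $N^{1/2}$. Summing over $n$, we bound the norm in the statement by
$$Ca\,N^{1/2-\kappa+\beta-\beta'}\big(1+N^{1/2}2^{-(n_1-k)(\kappa+\beta'-1)}\big).$$
By (2.4), it suffices to choose $k$ large and then $n_1$ large. $\square$

The second estimate is deterministic. For a continuous path $\omega$ put $U_r=u_{[s,s+\ell r]}$ and $A_r=\nabla U_r$, and define
$$\Lambda=\sup_x[A_\cdot(x)]_\kappa,\qquad O(x,\varrho)=\sup_{|y-x|\le\varrho}[A_\cdot(y)-A_\cdot(x)]_\kappa .$$
Given $w$ with $w_0=0$ and $[w]_{\beta'}<\infty$, let $U^w$ be defined like $U$, for the path $\omega_{s+\ell r}+w_r$. Set
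$$\mathcal N(y)=U^w_1(y)-\int_0^1\dot U_r(y+w_r)\,dr .$$
We write $\delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$ and $\vartheta=(\kappa+\beta'-1)/\beta'\in(0,1)$.

**Lemma 2.5.** *There is $\Lambda_0>0$ such that, if $\Lambda\le\Lambda_0$, then*
$$|\delta_h^2\mathcal N(x)|\le C\Lambda^\vartheta R\,O(x,2R),\qquad R=|h|+[w]_{\beta'}.$$

*Proof.* Let $V$ be a field with $V_0=0$ such that $[\nabla V_\cdot(z)]_\kappa\le L$ on a ball containing the range of a path $\xi$. Assume that $\dot V$ is uniformly Lipschitz in space. Since $\kappa+\beta'>1$, dyadic subdivision gives Young's estimate
$$\Big|\int_r^{r'}\dot V_v(\xi_v)\,dv-(V_{r'}-V_r)(\xi_r)\Big|\le CL[\xi]_{\beta'}|r'-r|^{\kappa+\beta'}.\tag{2.9}$$
It follows that the path $\mathcal R_r(V,\xi)=\int_0^r\dot V_v(\xi_v)\,dv-V_r(\xi_r)$ starts at $0$ and satisfies
$$[\mathcal R(V,\xi)]_{\beta'}\le CL[\xi]_{\beta'}.\tag{2.10}$$

Define $\xi_r(y)$ by requiring that $\Phi_{s,s+\ell r}(\xi_r(y))$ be the perturbed solution started at $y$. This path is $\beta'$-Hölder because $b$ is regular. Since $\dot U_r=\ell\,b(s+\ell r,\Phi_{s,s+\ell r})$, we have
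$$U^w_r(y)=\int_0^r\dot U_v(\xi_v)\,dv,\qquad\xi=y+w+\mathcal R(U,\xi).$$
If $\Lambda_0$ is small, (2.10) yields $[\xi]_{\beta'}\le2[w]_{\beta'}$ and $\|\xi-y-w\|_\infty\le C\Lambda R$. For $y\in\{x,x\pm h\}$, both $\xi$ and $y+w$ stay within $2R$ of $x$.

Write $U_r(z)=U_r(x)+A_r(x)(z-x)+V_r(z)$. On the ball of radius $2R$ around $x$, the field $V$ satisfies the assumption above with $L=O:=O(x,2R)$. Put $P_r(z)=A_r(x)z$ and $\chi=\delta_h^2\xi(x)$. Then $\chi_0=0$ and
$$\chi=\mathcal R(P,\chi)+\delta_h^2\mathcal R(V,\xi).$$
By (2.10), $[\chi]_{\beta'}\le C\Lambda[\chi]_{\beta'}+COR$, and hence $[\chi]_{\beta'}\le COR$. Next,
$$\delta_h^2\mathcal N(x)=\int_0^1\dot A_r(x)\chi_r\,dr+\delta_h^2\int_0^1\big[\dot V_r(\xi_r(y))-\dot V_r(y+w_r)\big]dr\,\Big|_{y=x}.$$
By (2.9), the first term is at most $C\Lambda OR$. For the second, apply (2.9) to both paths on each of $q$ equal subintervals. This gives the bound $COR(\Lambda q^{1-\kappa}+q^{1-\kappa-\beta'})$. Take $q=\lceil\Lambda^{-1/\beta'}\rceil$; the case $\Lambda=0$ is trivial. $\square$

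## 3 Uniqueness of the solution

We first bound the flow of a regular drift, driven by $G$, without using the derivatives of the drift.

**Proposition 3.1.** *Under (G1), (G2) and (B), for regular $b$ and every interval $I\subset[0,1]$,*
$$E(\|u_I\|\wedge1)^p\le C|I|^{\gamma p}.$$

*Proof.* We shall choose an integer $m$, then $\eta$, which determines $M$ and $\theta$ by Lemma 2.4, and finally $\lambda\in(0,1)$. In Steps 1–3, the constants denoted $C$ do not depend on these choices. Put
$$Q=\sup\big\{|I|^{-\gamma p}E(\|u_I\|\wedge\lambda)^p:\ I\text{ is }\theta\text{-admissible}\big\}.$$
This is finite because $\|u_I\|\le C_b|I|$. Fix an admissible $I=[s,s+\ell]$.

*Step 1: good paths.* Define
$$S^p=\sum_{n\ge m}2^{(n-m)\kappa p}\sum_{J\in\mathcal D_n}(\|u_{s+\ell J}\|\wedge\lambda)^p .$$
Subintervals of $I$ are admissible, so (2.4) gives
$$ES^p\le C2^{-m(\gamma p-1)}Q\,\ell^{\gamma p}.\tag{3.1}$$
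Call a path $\omega$ *good* if $S(\omega)<\lambda$. For a good path, none of the truncations in $S$ is active.

For dyadic $r$, the interval $[0,r]$ is a union of at most $2^m$ intervals of generation $m$ and at most one interval of each later generation. If $\omega$ is good and $\lambda$ is small in terms of $m$, Lemma 2.3(3) gives $\|U_r\|\le\min\{C2^mS,c_0\}$. Lemma 2.3(2) then gives $\|U_J\|\le C_0\|u_{s+\ell J}\|$ for every dyadic $J$. Therefore
$$\Sigma^p:=\sum_{n\ge0}\sum_{J\in\mathcal D_n}2^{n\kappa p}\|U_J\|^p\le C_mS^p .$$
By (2.5) and (2.6), $\Lambda\le C\Sigma\le C_m\lambda$. We take $\lambda$ so small that $\Lambda\le\Lambda_0$.

Put
$$a_j^p=\sum_{n\ge0}\sum_{J\in\mathcal D_n}2^{n\kappa p}\|\Delta_jU_J\|_p^p,\qquad o_j=\sum_{i\ge0}2^{-i}\|O(\cdot,2^{i-j})\|_p .$$
By (2.5), (2.6), Lemma 2.3(1) and Minkowski's inequality,
$$\sum_{j\ge1}2^{j(1+\nu)p}\big(a_j+2^{-j}o_j\big)^p\le C\Sigma^p.\tag{3.2}$$
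By monotonicity, $\|O(\cdot,z2^{-j})\|_p\le2(1+z)o_j$ for all $z\ge0$.

*Step 2: perturbing a good path.* Let $\omega$ be good and let $j\ge1$. Let $\varphi$ be deterministic, with $\varphi_0=0$ and $[\varphi]_{\beta'}\le C_1$, and put $w=M2^{-j}(\Gamma-\varphi)$. We have
$$\Delta_jU_1^w=\int_0^1(\Delta_j\dot U_r)(\cdot+w_r)\,dr+\frac12\int\psi(h)\,\delta^2_{2^{-j}h}\mathcal N\,dh .$$
Apply Lemma 2.4 to the first term. Apply Lemma 2.5 to the second, with $R=2^{-j}(|h|+M[\Gamma-\varphi]_{\beta'})$. We obtain
$$\|\Delta_jU_1^w\|_*\le W_j(\omega):=\eta a_j+CM^2\Lambda^\vartheta2^{-j}o_j.\tag{3.3}$$
Given $m$, choose first $\eta$ and then $\lambda$ so small that, by (3.2), every good path satisfies
$$\sum_{j\ge1}2^{j(1+\nu)p}W_j^p\le S^p.\tag{3.4}$$

*Step 3: resampling the noise.* Put $\sigma_j=M2^{-j}\ell^{-\beta}$, and let $j_0\ge1$ be the first index with $\sigma_j\le1$. Only the law of $G$ matters. We may therefore write, with independent copies $G^*,G^{(i)}$ of the noise,
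$$G=(1-\sigma_{j_0}^2)^{1/2}G^*+\frac{\sqrt3}2\sum_{i\ge j_0}\sigma_iG^{(i)}.$$
For $j\ge j_0$, let $\mathcal G_j$ be generated by $G^*$ and the $G^{(i)}$ with $i<j$. Then $G=\bar G_j+\sigma_jG'_j$, where $\bar G_j$ is $\mathcal G_j$-measurable and $G_j'$ is a copy of the noise independent of $\mathcal G_j$. Set
$$\mathcal A_j=\{P(S\ge\lambda\mid\mathcal G_j)\le1/4\},\qquad\mathcal A=\bigcap_{j\ge j_0}\mathcal A_j .$$
The inequalities of Doob and Markov give $\lambda^pP(\mathcal A^c)\le4ES^p$.

Condition on $\mathcal G_j$. Suppose that $g$ is a path such that $\omega=\bar G_j+\sigma_jg$ is good and $[\Gamma(g)]_{\beta'}\le C_1$. Since $G=\omega+\sigma_j(G_j'-g)$, estimate (3.3) with $\varphi=\Gamma(g)$ gives
$$E\big[\|\Delta_ju_I\|_p^p\mid\mathcal G_j\big]\le W_j(\omega)^p .$$
On $\mathcal A_j$, such paths $g$ have probability at least $1/2$ under the law of the noise. Averaging over them yields
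$$E\big[\mathbf 1_{\mathcal A_j}\|\Delta_ju_I\|_p^p\big]\le2E\big[\mathbf 1_{\{S<\lambda\}}W_j(G)^p\big].\tag{3.5}$$

For $j<j_0$ a deterministic bound suffices. The difference $b(r,\Phi_{s,r}(x))-b(r,x+G_r-G_s)$ is at most $C\ell^\alpha$ and is supported in a ball of bounded radius. Also $\|\Delta_jb(r,\cdot)\|_p\le C2^{-j\alpha}$. Since $\ell\le\ell^\beta<M2^{-j}$, we get $\|\Delta_ju_I\|_p\le C_M\ell\,2^{-j\alpha}$. Hence
$$\sum_{j<j_0}2^{j(1+\nu)p}\|\Delta_ju_I\|_p^p\le C_M\ell^{\gamma p}.\tag{3.6}$$

We bound $\|u_I\|\wedge\lambda$ by $\lambda$ on $\mathcal A^c$, and use (2.6) on $\mathcal A$. By (3.4)–(3.6),
$$E(\|u_I\|\wedge\lambda)^p\le C\,ES^p+C_M\ell^{\gamma p}.$$
Together with (3.1), this gives $Q\le C2^{-m(\gamma p-1)}Q+C_M$. Fix $m$ so that the coefficient of $Q$ is at most $1/2$. Then $Q\le2C_M$.

*Step 4: general intervals.* The proposition now holds for admissible intervals, because $\|u_I\|\wedge1\le\lambda^{-1}(\|u_I\|\wedge\lambda)$. It extends to all intervals in $(0,1]$ by (2.2) and (2.7). It extends to intervals starting at $0$ by (2.7), since $\|u_{[0,s]}\|\to0$ as $s\to0$. $\square$

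We can now prove the main result.

**Theorem 3.2.** *Assume (G1), (G2) and (B), and let $\varepsilon>0$. There is an event of probability one, depending on $b$ and $\varepsilon$, on which the following hold.*

1. *For every $(s,x)$, equation (2.3) has exactly one continuous solution $t\mapsto\Phi_{s,t}(x)$.*
2. *Each $\Phi_{s,t}$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Its gradient is locally $\mu$-Hölder for every $\mu<\min\{\alpha,\alpha-1+1/(2\beta)\}$.*
3. *For each $R$ there is a finite random $L$ such that every path $Y_t=x+\int_0^tf_r\,dr+\varepsilon G_t$ with $|x|\le R$ and $\|f\|_\infty\le R$ satisfies*
$$\sup_{t\le T}|Y_t-\Phi_{0,t}(x)|\le L\int_0^T|f_r-b(r,Y_r)|\,dr .$$

*The solutions are adapted to the completed filtration of $G$. In particular, all of this holds when the components of $G$ are independent and satisfy (H), and $\alpha>1-1/(2\beta)$.*

*Proof.* The hypotheses are invariant under rescaling, so we take $T=\varepsilon=1$. Suppose first that $b$ vanishes outside a ball. Let $b^k$ be spatial mollifications of $b$, with flows $\Phi^k$. By Proposition 3.1 and (2.4), the variables
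$$\Xi_k^p=\sum_{n\ge0}\sum_{J\in\mathcal D_n}2^{n\kappa p}(\|u^k_J\|\wedge1)^p$$
have bounded expectations. By Fatou's lemma, almost surely $\Xi_k$ is bounded along a subsequence. Fix such a sample point and such a subsequence.

Chaining with (2.7) gives $\|u_I^k\|\wedge1\le C\Xi_k|I|^\kappa$ for all $I$. Hence $\|u_I^k\|\le c_0$ on all intervals shorter than some $\tau>0$ that does not depend on $k$. By composition, $\nabla\Phi^k_{s,t}$ is bounded in $C^{\nu-d/p}$ by some $L$, uniformly in $k,s,t$.

Let $Y_t=x+\int_s^tf_r\,dr+G_t-G_s$ with $f$ bounded. The Alekseev–Gröbner formula, applied to $Y-G$, reads
$$Y_t-\Phi^k_{s,t}(x)=\int_s^t\nabla\Phi^k_{r,t}(Y_r)\big(f_r-b^k(r,Y_r)\big)\,dr.\tag{3.7}$$
Solutions of (2.3) exist by Carathéodory's theorem. If $Y$ is one of them, (3.7) gives $|Y_t-\Phi^k_{s,t}(x)|\le L\|b-b^k\|_\infty\to0$. This proves (1). Letting $k\to\infty$ in the bound given by (3.7) proves (3).

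The bounds on $\nabla\Phi^k$ pass to the limit by the Arzelà–Ascoli theorem. On short intervals $\|\nabla\Phi_{s,t}-I_d\|_\infty\le1/2$, so $\Phi_{s,t}$ is a diffeomorphism, and the general case follows by composition. Taking countably many values of $\nu$ and $p$ proves (2).

Uniqueness and compactness show that the full sequence $\Phi^k_{s,\cdot}(x)$ converges almost surely. Its limit is therefore adapted.

For general $b$, apply these conclusions to a sequence of smooth cutoffs of $b$. For each sample point, the paths in (1) and (3) that start in a given ball remain in a bounded set. This gives (1) and (3), and shows that $\Phi_{s,t}$ is an injective local diffeomorphism with the stated regularity. It is also onto, because $\Phi_{s,t}-\mathrm{id}$ is bounded. The last assertion follows from Lemma 2.1. $\square$

**Remark 3.3.** Let $\beta>1/2$, $d\ge2$ and $0<\alpha<1-1/(2\beta)$. Hess-Childs and Rowan [14, Corollary 1.10] construct a random planar drift that is bounded in $L^\infty_tC^\alpha_x$. For each fixed initial point and each fixed driving path that is Hölder of order greater than $1/(2(1-\alpha))$, uniqueness fails almost surely. By Fubini's theorem, every noise satisfying (G1) admits a deterministic drift of this regularity for which uniqueness fails almost surely. Thus the exponent in Theorem 3.2 cannot be lowered for any of these noises.

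It is natural to ask whether the case $n=1$ of (G2) is enough. It is not, because the position of the solution may reveal the whole noise to the drift. The moving bumps in the next proof are in the spirit of Kumar's construction [15].

**Theorem 3.4.** *Let $\beta\in(1/2,1)$. There is a continuous centered Gaussian process $G$ in $\mathbb R^2$, with dependent components, such that*
$$\operatorname{Var}\big(v\cdot(G_t-G_s)\big)\asymp|v|^2|t-s|^{2\beta}\qquad(v\in\mathbb R^2,\ s,t\in[0,1])$$
*and the following holds. For every $\alpha\in(0,1)$ there is a bounded time-dependent drift, $\alpha$-Hölder in $x$ uniformly in $t$, such that for each $\varepsilon>0$ equation (2.3) almost surely has two distinct solutions starting from $(0,0)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. A von Koch curve provides $f:[0,1]\to\mathbb C$ with $|f(t)-f(s)|\asymp|t-s|^\beta$; see [2]. Normalize it so that $f(0)=0$ and $f(1/2)=1$. Let $\zeta$ be a standard Gaussian vector in the plane and put $G_t=\zeta f(t)$. The variance in the statement equals $|v|^2|f(t)-f(s)|^2$. It suffices to find a drift for which uniqueness fails with the driving path $zf$, for Lebesgue-almost every $z\in\mathbb C$.

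Take an odd integer $q$ with $q^{1-\alpha}\ge2^{14}$, and put
$$\ell_n=q^{-n},\qquad\rho_n=2^{-4n},\qquad\tau_n=2^{-10n},\qquad T_n=(\tfrac12+\tau_{n+1},\tfrac12+\tau_n].$$
Let $\pi_nz$ be the point of $\ell_n\mathbb Z^2$ nearest to $z$. Since $q$ is odd, $\pi_{n-1}\pi_nz=\pi_{n-1}z$ for almost every $z$.

During $T_n$, let each $a\in\ell_n\mathbb Z^2$ move at constant velocity from $a$ to $\pi_{n-1}a+\rho_n(a-\pi_{n-1}a)$, and call its position $p_a(t)$. These points remain at least $\rho_n\ell_n$ apart, and $|\dot p_a|\le2\ell_{n-1}/\tau_n$. Let $\chi$ be smooth, equal to $1$ on the disc of radius $1/4$, and supported in the open disc of radius $1/2$. For $t\in T_n$ with $n\ge n_0$, put
$$F(t,y)=\sum_a\dot p_a\,\chi\Big(\frac{y-p_a(t)}{\rho_n\ell_n}\Big),\qquad b(t,x)=F\big(t,x/f(t)\big).$$
At all other times put $b=0$. For large $n_0$ we have $|f|\ge1/2$ on these intervals. The bumps have disjoint supports, so on $T_n$
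$$\|b(t,\cdot)\|_{C^\alpha}\le C\ell_{n-1}\tau_n^{-1}(\rho_n\ell_n)^{-\alpha}\le Cq .$$

The region swept by the bumps during $T_n$ has area $O(\rho_n)$ in any fixed disc. By the Borel–Cantelli lemma, almost every $z$ avoids it for all large $n$. For such $z$, the path $X_t=zf(t)$ is a solution up to some time beyond $1/2$.

For a second solution, let $\phi=0$ on $[0,1/2]$ and $\dot\phi=\dot p_{\pi_nz}$ on $T_n$. Summing the displacements, we find for $t\in T_n$ that $|\phi_t|\le2\ell_{n-1}$ and
$$z+\phi_t=p_{\pi_nz}(t)+e_n,\qquad e_n=\sum_{k>n}\rho_k(\pi_kz-\pi_{k-1}z).$$
Here $|e_n|\le\rho_n\ell_n/8$. Moreover, if $n_0$ is large,
$$|\phi_t|\,|1/f(t)-1|\le C\ell_{n-1}\tau_n^\beta\le Cq\,\ell_n2^{-5n}\le\rho_n\ell_n/8 .$$
Thus $X'_t=zf(t)+\phi_t$ satisfies $|X'_t/f(t)-p_{\pi_nz}(t)|\le\rho_n\ell_n/4$. It follows that $b(t,X'_t)=\dot\phi_t$, so $X'$ is a solution up to time $1/2+\tau_{n_0}$.

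For almost every $z$ we have $\pi_nz\ne\pi_{n-1}z$ infinitely often. Hence $X$ and $X'$ differ on every right neighbourhood of $1/2$. Both extend to $[0,1]$ by Carathéodory's theorem. $\square$

## 4 Discrete time version of the equation

Let $b$ be independent of time, and let $X_t=\Phi_{0,t}(x_0)$. Put $t_i=iT/m$, and let $c_m(r)$ be the last grid point not exceeding $r$. The Euler scheme is
$$Z^m_t=x_0+\int_0^tb(Z^m_{c_m(r)})\,dr+\varepsilon G_t .$$
For $d=1$, let $K$ be a continuous, compactly supported kernel of bounded variation. The continuous and discrete trend estimators considered in [1] are
$$\hat b_t=\frac1h\int_0^TK\Big(\frac{r-t}h\Big)dX_r,\qquad\tilde b^m_t=\frac1h\sum_{i=0}^{m-1}K\Big(\frac{t_i-t}h\Big)\big(Z^m_{t_{i+1}}-Z^m_{t_i}\big).$$

**Theorem 4.1.** *Assume (G1), (G2) and (B), with $b$ independent of time. Fix $\varepsilon>0$ and $0<\rho<\alpha\beta$. There is an almost surely finite random variable $C$ such that, for all $m$,*
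$$\sup_{t\le T}|Z^m_t-X_t|\le Cm^{-\rho}.$$
*If $d=1$, then also $\sup_t|\tilde b^m_t-\hat b_t|\le Ch^{-1}m^{-\rho}$ for all $m$ and all $h>0$.*

*Proof.* The paths of $G$ are Hölder of order $\rho/\alpha<\beta$. Hence $|Z^m_r-Z^m_{c_m(r)}|\le Cm^{-\rho/\alpha}$. Theorem 3.2(3), with $f_r=b(Z^m_{c_m(r)})$, gives the first bound.

The total variation of $K((\cdot-t)/h)$ on $[0,T]$ is at most that of $K$. Integration and summation by parts therefore give
$$h\,|\tilde b^m_t-\hat b_t|\le C_K\Big(\|Z^m-X\|_\infty+\sup_{|r-r'|\le T/m}|X_r-X_{r'}|\Big).$$
The second bound follows. $\square$

**Remark 4.2.** We do not claim that this rate is optimal. For fBm, every strong rate below $\min\{1,1/2+\alpha\beta\}$ is known [5]. We do not know whether the same is true under (H).
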